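# A Short Proof of the Sample Complexity Bound for Identifying All ε-Best Arms in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening tasks often call for every candidate within ε of the best one. For linear bandits, Li, Ma, Hua and Zhu (2025) proposed the algorithm LinFACT for this task and bounded its sample complexity in terms of an instance-dependent quantity $(\Gamma^*)^{-1}$. We give a short proof of their bound, for the same algorithm and under the same hypotheses. The proof combines a worst-case count of the samples with two applications of the Cauchy–Schwarz inequality. It yields explicit constants and saves a logarithmic factor. We also show that the hidden constant cannot be as uniform as the original proof indicates, and we correct the accompanying lower bound.

**Key words:** ranking and selection; pure exploration; linear bandits; optimal design

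## 1. Introduction

A decision-maker takes noisy measurements of $K$ candidates, or arms, whose mean rewards are linear in known $d$-dimensional features. With probability at least $1-\delta$, she must return all arms whose means are within $\varepsilon$ of the largest. This objective suits early drug screening, where several good compounds are carried forward because most will fail later.

The main theorem of Li et al. (2025, Theorem 3) concerns the number $T$ of samples taken by LinFACT with the $\mathcal{XY}$-optimal design. It states that, for an event $\mathcal E$ of probability at least $1-\delta$,

$$
\mathbb E[T\mid\mathcal E]=\mathcal O\!\left(H\,d\,\xi^{-1}\log(\xi^{-1})\log\!\Big(\frac K\delta\log(\xi^{-2})\Big)+\frac d{\rho^2}\log(\xi^{-1})\right). \tag{1}
$$

Here $H=(\Gamma^*)^{-1}$ measures the difficulty of the instance, $16\xi$ is the smallest distance from a mean to the threshold, and $\rho$ is a rounding accuracy. The hypotheses involve a bound $L_1$ on the feature norms and a separation $L_2$ between the best arm and the other ε-best arms.

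The original proof compares each round with $H$. It uses two auxiliary families of arm sets, a ratio bound for two design problems, and a chain of minimax inequalities. We instead bound all rounds together by the worst-case rate, and then show that $H$ is large enough to absorb it.

### 1.1. Main Contributions

- *A Short Proof:* We prove (1) for every instance satisfying its hypotheses. As in the original proof, the hidden constant depends on the feature vectors. We also give a second constant that depends only on $L_1$, $L_2$ and a bound on the means. The whole argument is in Section EC.2 and uses neither Section EC.1 nor Section EC.3.

- *The Scope of the Bound:* The statement of (1) leaves its constant unspecified, but the original proof arrives at one of order at most $L_1/L_2$. We do not recover this constant in general, because (1) is false for any constant depending on $L_1$ and $L_2$ alone (Proposition 2). We also show that the factor $\xi^{-1}$ cannot be removed from our second bound.

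- *The Lower Bound:* Li et al. (2025, Theorem 1) present $H$ as a lower bound for all algorithms. We give a counterexample and a corrected statement. Our second bound remains valid against the true optimal sample complexity.

We do not treat the extensions to misspecified and generalized linear models.

### 1.2. Related Literature

**Pure Exploration in Linear Bandits.** Soare et al. (2014) brought optimal design to best arm identification. Their Lemma 2 bounds the problem complexity above and below by multiples of the inverse squared minimum gap. This is the closest antecedent of our argument, and Theorem 2(a) adapts it. Fiez et al. (2019) analyzed phased elimination with rounded $\mathcal{XY}$-optimal designs, and Theorem 2(c) follows their reasoning.

**All ε-Best Arms Identification.** Mason et al. (2020) introduced the problem for unstructured bandits. Al Marjani et al. (2022) found its exact asymptotic complexity. They observed that making a bad arm good may require lowering several leading arms, which is the idea behind our correction of the lower bound. Mason et al. (2022) treated a multiplicative threshold in linear and kernel models.

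The algorithm, confidence event and termination round used below are those of Li et al. (2025), whose proof is the only earlier one of (1) that we know. Our new ingredient is the product inequality (EC.6), which accounts for the factor $\xi^{-1}$.

## 2. Problem Formulation

**Notations.** We write $[K]=\{1,\dots,K\}$, $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\mathcal S_K$ for the probability simplex on $[K]$. A maximum over an empty set is zero.

**Setting.** There are $K\ge2$ arms with features $a_i\in\mathbb R^d$ and means $\mu_i=a_i^\top\theta$, where $\theta$ is unknown and $\mu_1>\mu_2\ge\dots\ge\mu_K$. Pulling arm $i$ returns $\mu_i$ plus noise. Put

$$
\Delta_i=\mu_1-\mu_i,\qquad \gamma_i=|\Delta_i-\varepsilon|,\qquad G=\{i:\Delta_i\le\varepsilon\},\qquad \xi=\tfrac1{16}\min_{i\in[K]}\gamma_i .
$$

Arms in $G$ are *good* and the others are *bad*. We assume $\xi>0$. Throughout, $k$ denotes an arm minimizing $\gamma_j$ over $j\ne1$.

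The following are the hypotheses of Li et al. (2025, Theorem 3).

**Assumption 1.** $\|a_i\|\le L_1$ for all $i$.

**Assumption 2.** Given the past and the chosen arm, the noise $\eta$ satisfies $\mathbb E e^{\lambda\eta}\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

**Assumption 3.** $\|a_1-a_j\|^2\ge L_2>0$ for all $j\in G\setminus\{1\}$, and $\gamma_i\le2$ for all $i$.

We let $B$ be any number for which some $v\in\mathbb R^d$ satisfies

$$
(a_1-a_i)^\top v=\Delta_i\quad\text{and}\quad |a_i^\top v|\le B\qquad\text{for all } i.
$$

Taking $v=\theta$ allows $B=\max_i|\mu_i|$. The model has an *intercept* if some $u$ satisfies $a_i^\top u=1$ for all $i$, as happens with linearly independent features and in the drug discovery model of Li et al. In that case $v=\theta-(\mu_1-\varepsilon)u$ allows $B=2$.

### 2.1. Probably Approximately Correct Algorithms

A parameter is *admissible* if it has a unique best arm and no mean exactly on the threshold. An algorithm is *$\delta$-PAC* if, for every admissible parameter, it stops and returns the good set with probability at least $1-\delta$.

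### 2.2. Optimal Design of Experiment

For a positive semidefinite matrix $V$, let $\|y\|_{V^{-1}}=\sup\{y^\top v: v^\top Vv\le1\}$. This equals $(y^\top V^\dagger y)^{1/2}$ on the range of $V$ and is infinite elsewhere, so no separate projection step is needed. For a design $p\in\mathcal S_K$, put

$$
V(p)=\sum_ip_ia_ia_i^\top,\qquad \sigma_p(y)=\|y\|_{V(p)^{-1}} .
$$

By Cauchy–Schwarz, $y^\top v\le\sigma_p(y)\max_i|a_i^\top v|$. Let $y$ be a difference of two convex combinations of the features. Taking first $v=y$, and then the vector $v$ that defines $B$, gives

$$
\|y\|\le L_1\,\sigma_p(y),\qquad y^\top\theta\le B\,\sigma_p(y). \tag{2}
$$

**Proposition 1 (Kiefer and Wolfowitz 1960).** *Every nonempty set of arms supports a design $\pi$ such that $\sigma_\pi(a_i)^2\le d$ for all arms $i$ in the set.*

LinFACT uses the following rounding procedure (Allen-Zhu et al. 2021; see Fiez et al. 2019, Section 2.3). For $\rho\in(0,1]$ there is a positive integer $q=\mathcal O(d/\rho^2)$ with this property. Given a design $\pi$, a finite set $\mathcal Y$ and $N\ge q$, the procedure returns $N$ pulls whose information matrix $V$ satisfies

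$$
\max_{y\in\mathcal Y}\|y\|_{V^{-1}}^2\le\frac{1+\rho}N\max_{y\in\mathcal Y}\sigma_\pi(y)^2. \tag{3}
$$

## 3. Lower Bound and Problem Complexity

The quantity $(\Gamma^*)^{-1}$ of Li et al. is

$$
H=\min_{p\in\mathcal S_K}\max\left\{\max_{i\in G,\,j\ne i}\frac{2\sigma_p(a_i-a_j)^2}{(\mu_i-\mu_j+\varepsilon)^2},\ \max_{m\notin G}\frac{2\sigma_p(a_1-a_m)^2}{\gamma_m^2}\right\}. \tag{4}
$$

The upper bound uses only this definition. To obtain a valid lower bound, one must allow an arm to be certified as bad by comparison with arms other than the best. Let $H^\circ\le H$ be the value of (4) when the term for $m\notin G$ is replaced by

$$
\inf_b\frac{2\sigma_p(b-a_m)^2}{\big((b-a_m)^\top\theta-\varepsilon\big)^2}.
$$

Here $b$ ranges over the convex combinations of the features with $(b-a_m)^\top\theta>\varepsilon$.

**Theorem 1 (Lower Bound).** *Suppose that the noise is standard Gaussian, the features are distinct, and $\delta<1/2.4$. For a $\delta$-PAC algorithm with stopping time $\tau$, put $\kappa=\mathbb E[\tau]/\log(1/(2.4\delta))$. Then $\kappa\ge H^\circ$, and $\kappa\ge H$ if $|G|=1$. When $|G|=2$, it can happen that $\kappa<H$.*

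The proof is in Section EC.1.

## 4. Algorithm and Upper Bound

### 4.1. Algorithm

We restate LinFACT in terms of estimated gaps. Initially all arms are active and unlabeled. Round $r=1,2,\dots$ proceeds as follows, with

$$
\ell_r=\log\frac{2K(K-1)r(r+1)}\delta .
$$

**Sampling Rule.** Choose a design $\pi$ minimizing $\max_{i,j\text{ active}}\sigma_\pi(a_i-a_j)^2$, and call the minimum $g_r$. Round $\pi$ as in (3) to

$$
T_r=\max\big\{\lceil2(1+\rho)4^rg_r\ell_r\rceil,\ q\big\}\quad\text{pulls.} \tag{5}
$$

**Estimation.** Compute the least squares estimate $\hat\theta_r$ from this round's samples. For each active arm $i$, put $\hat\Delta_i=\max_{j\text{ active}}(a_j-a_i)^\top\hat\theta_r$.

**Stopping Rule and Decision Rule.** For each active arm $i$:

1. If $\hat\Delta_i>\varepsilon+2^{1-r}$, label it bad and deactivate it.
2. If $\hat\Delta_i<\varepsilon-2^{1-r}$, label it good.
3. If it is labeled good and $\hat\Delta_i\ge2^{1-r}$, deactivate it.

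When every arm has a label, return those labeled good.

The proof of Li et al. lets $\pi$ range over all of $\mathcal S_K$, whereas their pseudocode confines it to the active arms. We call these the *unrestricted* and *restricted* versions. Our statements cover both unless one is named.

### 4.2. Upper Bounds of the LinFACT Algorithm

Let $R=\lceil\log_2(1/(4\xi))\rceil$.

**Theorem 2 (Upper Bound, $\mathcal{XY}$-Optimal Design).** *Under Assumptions 1–3, there is an event $\mathcal E$ of probability at least $1-\delta$ on which LinFACT returns $G$ after*

$$
T\le700\,C\,H\,\ell_R+qR
$$

*samples, where $C$ may be chosen as follows:*

- *(a) $C=dL_1^2/\|a_1-a_k\|^2$ in all cases;*
- *(b) $C=dL_1B/(\gamma_k\sqrt{L_2})$ if $k$ is bad and $|G|\ge2$;*
- *(c) $C=R$ for the unrestricted version if $|G|=1$.*

**Corollary 1 (Theorem 3 of Li et al. 2025).** *Under Assumptions 1–3, the bound (1) holds in each of the following senses.*

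- *(i) It holds with a constant depending only on the feature vectors, uniformly in $\theta$, $\varepsilon$ and $\delta$. The factor $\xi^{-1}\log(\xi^{-1})$ may then be omitted.*
- *(ii) For the unrestricted version, and for the restricted version when $|G|\ge2$, it holds with a constant depending only on $L_1$, $L_2$ and $B$. The dependence on $B$ disappears if $k$ is good, if $|G|=1$, or if the model has an intercept.*

Both results are proved in Section EC.2. The next proposition, proved in Section EC.3, shows that the qualifications in (ii) are needed.

**Proposition 2 (Sharpness).** *Let $\delta\le1/4$ and $0<t\le1/8$. There are three instances satisfying Assumptions 1–3 with $d=2$, $K=3$, $L_1=1$, $L_2=2$ and $\xi=t/16$, on which $\mathbb E[T\mid\mathcal E']\ge4/t^2$ for every event $\mathcal E'$ of probability at least $1-\delta$. They have, respectively:*

- *(i) $|G|=2$ and $H\le32$;*
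- *(ii) $|G|=2$, $\max_i|\mu_i|\le2$ and $H\le32/t$;*
- *(iii) $|G|=1$, $\max_i|\mu_i|\le1$ and $H\le20$, with the claim on $T$ made only for the restricted version.*

Fix $\delta$ and $\rho$, and let $t\to0$. In instances (i) and (iii), the expression in (1) is $o(t^{-2})$. Hence neither the dependence on $B$ nor the exception for the restricted version can be dropped. Instance (ii) shows that $\xi^{-1}$ cannot be replaced by a logarithmic factor in Corollary 1(ii).

## 5. Conclusion

The bound (1) follows from two facts. LinFACT takes about $d/\gamma_k^2$ samples at most, and Cauchy–Schwarz forces $H$ to be large when $\gamma_k$ is small. The argument also identifies the instances on which the constant must depend on the size of the means.

**Future Research Directions.** In the first two instances of Proposition 2, LinFACT spends its samples separating two good arms, because all pairs share one confidence width. It would be useful to know how closely an algorithm with pair-specific widths can approach $H^\circ$ for moderate $\delta$.

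## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*. arXiv:2202.06280.

Allen-Zhu Z, Li Y, Singh A, Wang Y (2021) Near-optimal discrete optimization for experimental design: A regret minimization approach. *Math. Programming* 186:439–478.

Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS* 32. arXiv:1906.08399.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *J. Machine Learning Res.* 17(1):1–42.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canadian J. Math.* 12:363–366.

Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS* 33.

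Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*. arXiv:2111.01768.

Sion M (1958) On general minimax theorems. *Pacific J. Math.* 8:171–176.

Soare M, Lazaric A, Munos R (2014) Best-arm identification in linear bandits. *NeurIPS* 27. arXiv:1409.6110.

---

# E-Companion

## EC.1. Proof of Theorem 1

### Step 1: Change of Measure

Assume $\mathbb E[\tau]<\infty$, and let $p_i=\mathbb E[N_i]/\mathbb E[\tau]$, where $N_i$ counts the pulls of arm $i$. The transportation inequality of Kaufmann et al. (2016, Lemma 1) gives

$$
\sum_i\mathbb E[N_i]\,\frac{(a_i^\top(\theta'-\theta))^2}2\ge\log\frac1{2.4\delta}
$$

for every admissible $\theta'$ whose good set differs from $G$. Thus every admissible point of the open convex set

$$
U=\{\theta':(\theta'-\theta)^\top V(p)(\theta'-\theta)<2/\kappa\}
$$

has good set $G$. Admissible points are dense, since the features are distinct. Therefore, throughout $U$,

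$$
(a_j-a_i)^\top\theta'\le\varepsilon\quad(i\in G,\ j\in[K]),\qquad \max_j\,(a_j-a_m)^\top\theta'\ge\varepsilon\quad(m\notin G).
$$

The minimax theorem holds for a bilinear function on two convex sets, one of which is compact (Sion 1958). For each bad $m$, it provides a convex combination $b_m$ of the features with $(b_m-a_m)^\top\theta'\ge\varepsilon$ throughout $U$. If $G=\{1\}$, arm 1 is best throughout $U$, and we may take $b_m=a_1$.

The supremum of $y^\top(\theta'-\theta)$ over $U$ is $\sqrt{2/\kappa}\,\sigma_p(y)$. Hence, for $i\in G$ and $m\notin G$,

$$
\sigma_p(a_i-a_j)\le\sqrt{\tfrac\kappa2}\,(\mu_i-\mu_j+\varepsilon),\qquad 0<\sigma_p(b_m-a_m)\le\sqrt{\tfrac\kappa2}\,\big((b_m-a_m)^\top\theta-\varepsilon\big). \tag{EC.1}
$$

This proves both lower bounds.

### Step 2: An Instance with $\kappa<H$

Take $a_i=e_i$ in $\mathbb R^3$, $\varepsilon=1$ and $\mu=(0,-0.01,-2)$, so that $G=\{1,2\}$. Averaging the terms $(i,j)=(2,1)$ and $m=3$ in (4) gives

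$$
H\ge\min_p\Big(\frac2{p_1}+\frac1{p_2}+\frac1{p_3}\Big)=(2+\sqrt2)^2>11.6 .
$$

Al Marjani et al. (2022, Section 2) give a $\delta$-PAC algorithm with $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\le T^*$. Here

$$
1/T^*=\sup_p\inf_\lambda\sum_ip_i(\lambda_i-\mu_i)^2/2,
$$

and $\lambda$ ranges over the mean vectors whose good set differs from $G$.

Take $p=(3/8,3/8,1/4)$. Each such $\lambda$ satisfies $y^\top(\lambda-\mu)\ge c$ for one of the following choices.

| Change in the good set | $y$ | $c$ | $\sigma_p(y)^2$ |
|---|---|---|---|
| Arm 1 or 2 is made bad by the other | $\pm(e_1-e_2)$ | $0.99$ | $16/3$ |
| Arm 1 or 2 is made bad by arm 3 | $e_3-e_1$ or $e_3-e_2$ | $2.99$ | $20/3$ |
| Arm 3 becomes good | $e_3-(e_1+e_2)/2$ | $0.995$ | $16/3$ |

By Cauchy–Schwarz, $T^*\le\max 2\sigma_p(y)^2/c^2<11$. Thus $\kappa<H$ for small $\delta$. ∎

## EC.2. Proof of Theorem 2 and Corollary 1

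### Step 1: The Clean Event

Let $\mathcal E$ be the event that $|(a_i-a_j)^\top(\hat\theta_r-\theta)|\le2^{-r}$ in every round $r$ and for all arms $i,j$ active in that round.

Condition on the earlier rounds, so that the pulls of round $r$ and their information matrix $V_r$ are fixed. By Assumption 2, the error for an active pair is sub-Gaussian with variance proxy $\|a_i-a_j\|^2_{V_r^{-1}}$. By (3) and (5), this proxy is at most $4^{-r}/(2\ell_r)$. The error therefore exceeds $2^{-r}$ in absolute value with probability at most

$$
2e^{-\ell_r}=\frac{\delta}{K(K-1)r(r+1)} .
$$

Summing over pairs and rounds gives $\mathbb P(\mathcal E)\ge1-\delta$. We work on $\mathcal E$ from now on.

### Step 2: Correctness and Total Sample Count

If arm 1 is active in round $r$, then every active arm satisfies

$$
|\hat\Delta_i-\Delta_i|\le2^{-r}. \tag{EC.2}
$$

Deactivation requires $\hat\Delta_i\ge2^{1-r}$, so by induction arm 1 always stays active. By (EC.2), all labels are correct, and an arm with $\gamma_i>3\cdot2^{-r}$ is labeled by the end of round $r$. The algorithm thus returns $G$ by round $R$. Setting $g_r=0$ after it stops, (5) gives

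$$
T\le4\ell_RW+qR,\qquad W=\sum_{r\le R}4^rg_r. \tag{EC.3}
$$

All arms other than arm 1 are labeled by round $R'=\lceil\log_2(4/\gamma_k)\rceil$. If $R'<R$, then $\varepsilon=\gamma_1<\gamma_k$, so those arms are all bad and $g_r=0$ for $r>R'$. In every round, Proposition 1 and the triangle inequality give $g_r\le4d$. Since $2^{R'}\le8/\gamma_k$,

$$
W\le4d\sum_{r\le R'}4^r\le\frac{342\,d}{\gamma_k^2}. \tag{EC.4}
$$

### Step 3: Comparison with $H$

Let $p$ attain the minimum in (4), and put $h=\sqrt{H/2}$. For every $j\ne1$, we have $\sigma_p(a_1-a_j)\le h\gamma_j$. This is the term for the pair $(j,1)$ if $j$ is good, and the term $m=j$ if it is bad. By (2),

$$
\|a_1-a_j\|\le L_1h\gamma_j\quad(j\ne1),\qquad \varepsilon\le Bh\gamma_m\quad(m\notin G). \tag{EC.5}
$$

**(a)** Taking $j=k$ gives $\gamma_k^{-2}\le L_1^2H/(2\|a_1-a_k\|^2)$. By (EC.4), $W\le171\,CH$.

**(b)** Take any good arm $j\ne1$. Since $\gamma_j\le\varepsilon$, the two inequalities in (EC.5) combine to give

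$$
\sqrt{L_2}\ \le\ L_1h\,\varepsilon\ \le\ L_1B\,h^2\gamma_k. \tag{EC.6}
$$

Hence $\gamma_k^{-1}\le L_1BH/(2\sqrt{L_2})$. By (EC.4), $W\le171\,CH$.

**(c)** Every arm $j\ne1$ is bad, so it is active only until it is labeled. If it is active in round $r$, then $\gamma_j\le6\cdot2^{-r}$, by Step 2 for $r\ge2$ and by Assumption 3 for $r=1$. The unrestricted version may use the design $p$, so $g_r\le(12h\,2^{-r})^2$. Hence $W\le72\,RH$.

Substituting these bounds in (EC.3) proves Theorem 2. ∎

### Step 4: The Form (1)

We have $\xi\le1/8$, $\gamma_k\ge16\xi$ and $R\le\log_2(\xi^{-1})$. Also, $\ell_R=\mathcal O\big(\log(\frac K\delta\log(\xi^{-2}))\big)$ and $q=\mathcal O(d/\rho^2)$. A bound holding everywhere on $\mathcal E$ also bounds $\mathbb E[T\mid\mathcal E]$.

For Corollary 1(i), use (a). Since $\mu_1>\mu_k$, the norm $\|a_1-a_k\|$ is at least the smallest nonzero distance between feature vectors.

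For Corollary 1(ii), use (a) with $\|a_1-a_k\|^2\ge L_2$ if $k$ is good, and use (b) or (c) otherwise. Only (b) involves $B$, and an intercept allows $B=2$. ∎

## EC.3. Further Remarks on Optimality

### EC.3.1. Proof of Proposition 2

Let $r^*\ge3$ be the first round with $2^{-r^*}\le t$. For each instance we show that, on $\mathcal E$, round $r^*$ is played with $g_{r^*}\ge4$. Then (5) gives $T\ge8/t^2$ on $\mathcal E$. The claim on $T$ follows because $\mathbb P(\mathcal E\cap\mathcal E')\ge1/2$.

**Instances (i) and (ii).** Take $(\varepsilon,M)=(1,1/t)$ for (i) and $(\varepsilon,M)=(\sqrt t,2)$ for (ii). In both cases $t\le\varepsilon/2$. Set

$$
a_1=e_1,\qquad a_2=e_2,\qquad a_3=\Big(1-\frac{\varepsilon+t}M\Big)e_1,\qquad\theta=(M,\,M-t).
$$

Then $\Delta_2=t$, $\Delta_3=\varepsilon+t$ and $(\gamma_1,\gamma_2,\gamma_3)=(\varepsilon,\varepsilon-t,t)$. The design $p=(\frac12,\frac12,0)$ has $\sigma_p(y)^2=2\|y\|^2$, so

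$$
H\le\max\Big\{\frac{32}{\varepsilon^2},\ \frac{9\varepsilon^2}{M^2t^2}\Big\}.
$$

This is $32$ in (i) and $32/t$ in (ii).

For $r<r^*$, (EC.2) gives $\hat\Delta_2<2^{1-r}$ and $\hat\Delta_3<\varepsilon+2^{1-r}$. Arm 2 therefore stays active and arm 3 stays unlabeled, so round $r^*$ is played. The vector $v=(1,-1)$ satisfies $|a_i^\top v|\le1$ for all $i$. Thus $\sigma_\pi(a_1-a_2)\ge2$ for every design $\pi$, and $g_{r^*}\ge4$.

**Instance (iii).** Set

$$
\varepsilon=t,\qquad a_1=e_1,\qquad a_2=(1-2t,\,t),\qquad a_3=e_2,\qquad\theta=e_1 .
$$

Then $G=\{1\}$ and $(\gamma_1,\gamma_2,\gamma_3)=(t,t,1-t)$. The design $(\frac12,0,\frac12)$ gives $H\le\max\{20,\,8/(1-t)^2\}=20$.

Arm 3 is deactivated by round 2, since $\gamma_3>3/4$. By (EC.2), arm 2 stays unlabeled for $r<r^*$. Round $r^*$ is thus played with exactly arms 1 and 2 active. Their features are linearly independent, so some $v$ has $a_1^\top v=1$ and $a_2^\top v=-1$. Every design supported on these two arms therefore has $\sigma_\pi(a_1-a_2)\ge2$, and $g_{r^*}\ge4$ for the restricted version. ∎

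### EC.3.2. Comparison with the Optimal Sample Complexity

In the setting of Theorem 1, Corollary 1(ii) remains true with $H$ replaced by the value $\kappa$ of any $\delta$-PAC algorithm.

If $|G|=1$, this follows from $\kappa\ge H$. Otherwise, the proof uses $H$ only through (EC.5), for good $j$ and bad $m$. Both inequalities hold with $h=\sqrt{\kappa/2}$. The first follows directly from (2) and (EC.1). For the second, the same two displays give

$$
\varepsilon\le(b_m-a_m)^\top\theta\le Bh\big((b_m-a_m)^\top\theta-\varepsilon\big)\le Bh\gamma_m,
$$

because $b_m^\top\theta\le\mu_1$. ∎
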